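\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Finite time distributed averaging over unknown networks with periodic gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a connected undirected network exchange values in pairs according to a periodic schedule. Each agent stores one number and replaces it with a convex combination of its own value and its partner's, using a weight that is common to all agents and depends only on the round. We prove that one fixed sequence of weights brings every such network to the exact average in finite time, assuming synchronous rounds and exact arithmetic. The sequence does not depend on the graph, the schedule, or the number of agents. With $m$ agents and period $p$, the number of rounds is polynomial in $m$ and $p$ if at most one pair communicates at a time. For arbitrary periodic schedules it is polynomial in $p$ and quasi-polynomial in $m$.
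\end{abstract}

\section{Introduction}

In distributed averaging, a group of agents must agree on the mean of their initial values while talking only to their neighbors. Gossip algorithms do this through pairwise exchanges, made at random \cite{boyd} or in a periodic order \cite{liu,yu}. Their appeal is that an agent stores a single number and needs no knowledge of the network. Their drawback is that the mean is in general reached only in the limit.

Finite time algorithms remove this drawback at the price of memory or of information on the network. In \cite{sundaram}, each agent stores its past values and combines them through a minimal polynomial. In \cite{kibangou,hendrickx14}, one value per agent is enough, but the weights are computed from the graph, for instance from its Laplacian eigenvalues. In \cite{hendrickx15}, convex weights are designed for any given connected undirected graph. In \cite{fainman}, the agents learn weights suited to their graph in a preliminary phase.

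Under the gossip constraint, symmetric exchanges with weight $1/2$ can terminate only if the number $m$ of agents is a power of two \cite{shi}. With other weights, $O(m^2)$ exchanges suffice on a known spanning tree \cite{ko}, and $O(\log m)$ rounds suffice if any two agents may communicate \cite{takezawa}. The work closest to ours is by Falsone, Margellos, Garatti and Prandini \cite{falsone}. They activate the color classes of an edge coloring in turn and look for one weight $\alpha_k$ per round, shared by the whole network. They show that the weights $\frac12,\frac23,\dots,\frac{n-1}{n},\frac12$ average a ring with $2n$ agents. For odd rings they use a second stored value.

In this work we solve the weight selection problem of \cite{falsone} for every connected graph and every periodic schedule, and we show that the solution need not depend on either. A single sequence of weights in $[0,1]$ gives the exact average on all networks of all sizes. For period $p$, it takes $(mp)^{O(1)}$ rounds if at most one edge is active at a time, and $p^{O(1)}2^{(\log m)^{O(1)}}$ rounds in general. Finite time convergence therefore requires neither extra memory nor knowledge of the topology. We know of no earlier topology-independent linear iteration with a subexponential termination bound, even without the gossip and convexity constraints. Our exponents are large, and the result is meant to establish what is possible rather than to compete with algorithms tuned to a known graph. The general bound uses consequences of the classification of finite simple groups.

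The proof treats a round with weight $1$ as a permutation of the stored values. Permuting the values before and after a round creates virtual matchings. Any two matchings form paths and even rings, on which the algorithm of \cite{falsone} can be run. The difficulties are that the permutations are unknown, and that our use of rings handles only the nearly abelian part of the group they generate.

Several ideas are borrowed. Exactly uniform products of two-valued random elements of a known group are studied in \cite{angel,amir}. Obtaining one sequence for all graphs by a union bound comes from universal traversal sequences \cite{aleliunas}, and diameter bounds are used in \cite{kozma} to build words that serve all permutations of a given degree. Lemma~\ref{lem:inverse} starts from the approximate inversion of \cite{bouland} and makes it exact. Lemma~\ref{lem:component} uses the commutator constructions of \cite{maurer,barrington}, and Lemma~\ref{lem:descent} is inspired by blind descent in black-box groups \cite{babai}.

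Section~\ref{sec:setup} describes the model. Section~\ref{sec:solution} states the main theorem and proves it, first for one active edge per round and then in general. Section~\ref{sec:conclusions} lists open questions.

\section{Problem setup}\label{sec:setup}

There are $m\ge3$ agents. Agent $i$ holds $x_i(0)\in\bR$, and all agents must compute $\bar x=\frac1m\sum_i x_i(0)$.

A \emph{schedule} of period $p$ is a list $\cE_1,\dots,\cE_p$ of sets of undirected edges, such that no two edges in the same set share a vertex (gossip constraint). A set may be empty, and an edge may belong to several sets. The schedule is \emph{connected} if $\bigcup_a\cE_a$ is a connected graph on the $m$ agents. It is \emph{sequential} if each set has at most one edge. For example, the color classes of a proper edge coloring of a connected graph form a connected schedule.

At round $k\ge1$ the edges of $\cE_a$ are active, where $a\equiv k \pmod p$. If $(i,j)$ is active, then
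\begin{equation}\label{eq:update}
x_i(k)=(1-\alpha_k)x_i(k-1)+\alpha_kx_j(k-1),
\end{equation}
and likewise for $j$. The other agents keep their values. The agents share the round counter, and arithmetic is exact. Algorithm~\ref{algo} is all that an agent executes. The problem is to choose the weights $\alpha_k\in[0,1]$ before the network is given.

\begin{algorithm}[ht]
\caption{Algorithm for agent $i$ -- any network}\label{algo}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\IF{an edge $(i,j)$ is active at round $k$}
\STATE exchange values with $j$ and apply \eqref{eq:update}
\ELSE
\STATE $x_i(k)\gets x_i(k-1)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proposed solution}\label{sec:solution}

Logarithms are in base $2$, and all implied constants are absolute.

\begin{thm}[Universal finite time consensus]\label{thm:main}
There are a constant $C$ and a sequence $\alpha_1,\alpha_2,\ldots\in[0,1]$ with the following property. For every connected schedule with $m\ge3$ agents and period $p$, and all initial values, Algorithm~\ref{algo} gives $x_i(k)=\bar x$ for all $i$ and all
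\[
k\ge p^C\,2^{(\log m)^C}.
\]
If the schedule is also sequential, the same holds for all $k\ge(mp)^C$.
\end{thm}

A \emph{block} is a finite list of weights. It \emph{averages} a schedule if it brings all initial values to their mean. The theorem follows from two statements for fixed $m$ and $p$.

\begin{prop}\label{prop:seq}
There is a block of length $O(p^4m^{10}\log^2m)$ that averages every connected sequential schedule with $m$ agents and period $p$. Its weights belong to $\{0,1,\frac12,\frac23,\dots,\frac{m-1}m\}$.
\end{prop}

\begin{prop}\label{prop:gen}
There is a block of length $p^{O(1)}2^{(\log m)^{O(1)}}$ that averages every connected schedule with $m$ agents and period $p$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give each of these blocks its length bound $b\ge\max(m,p)$, and concatenate all blocks in order of nondecreasing $b$. At most $2b^2$ blocks have bound at most $b$, so a block with bound $b$ ends by round $2b^3$. From the start of a block one sees a cyclic shift of the schedule, which is a schedule of the same kind. Earlier rounds preserve the mean, and later rounds preserve consensus.
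\end{proof}

\subsection{Programs and random words}

We write $x^g=g^{-1}xg$ and $[x,y]=x^{-1}x^y$, and call $t$ an \emph{involution} if $t^2=1$. For $\alpha\in[0,1]$ we call
\[
t(\alpha)=(1-\alpha)+\alpha t
\]
a \emph{step}. Let $s_a$ be the permutation matrix that swaps the endpoints of the edges in $\cE_a$. Then \eqref{eq:update} reads $x(k)=s_a(\alpha_k)x(k-1)$. For a connected schedule, $\Gamma=\gen{s_1,\dots,s_p}$ is transitive on the agents.

A \emph{word} is a formal product of symbols and their inverses. A \emph{program} is a formal product of words and steps. Its \emph{length} is the number of symbols it contains, and its \emph{value} is obtained by substituting group elements for the symbols. We have $t(1)=t$ and $t^w(\alpha)=w^{-1}t(\alpha)w$, so steps of conjugates of the $s_a$ are programs in $s_1,\dots,s_p$. A program of length $k$ in $s_1,\dots,s_p$ is executed by a block of length $pk$, which performs one step per period and has weight $0$ elsewhere.

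For a finite group $L$, let $\Pi_L=|L|^{-1}\sum_{g\in L}g$. In a unitary representation this is the orthogonal projection on the vectors fixed by $L$. Our target is $\Pi_\Gamma$, the averaging matrix. The value $X$ of a program in elements of $L$ is a convex combination of elements of $L$, so
\begin{equation}\label{eq:absorb}
X\Pi_L=\Pi_LX=\Pi_L.
\end{equation}
Hence a concatenation of such programs has value $\Pi_L$ as soon as one of them does.

Let $R_n(s,t)$ be the program of $n$ steps that uses $s$ and $t$ alternately, with weights $\frac12,\frac23,\dots,\frac{n-1}n,\frac12$. Let $R=R_2R_3\cdots R_m$.

\begin{lem}[Two involutions]\label{lem:ring}
Let $s,t$ be involutions. If $(st)^n=1$ with $n\ge2$, then $R_n(s,t)=\Pi_{\gen{s,t}}$. If $s,t$ are $m\times m$ permutation matrices, then $R(s,t)=\Pi_{\gen{s,t}}$.
\end{lem}
\begin{proof}
The Cayley graph of the dihedral group of order $2n$ is a ring of $2n$ agents with two alternating colors. By \cite[Theorem~1]{falsone}, $R_n$ averages this ring. The first identity thus holds in the dihedral group algebra, and it passes to quotients. For permutation matrices, each orbit of $\gen{s,t}$ is a path or an even ring, on which $(st)^n=1$ for some $2\le n\le m$. Apply \eqref{eq:absorb} on each orbit.
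\end{proof}

We use the following standard estimate \cite{diaconis}.

\smallskip\noindent\textbf{(F1)} Let a symmetric list of $k$ elements generate a finite group $H$ with diameter $D$. The lazy random walk on $H$ has spectral gap at least $1/(2kD^2)$. After $O(kD^2\log(|H|/\eta))$ steps, every element has probability at least $(1-\eta)/|H|$.
\smallskip

Taking $\eta=1/(2B)$, we can replace $B$ independent uniform elements with independent random words, and every event keeps at least half of its probability.

\subsection{Sequential schedules}

\begin{proof}[Proof of Proposition~\ref{prop:seq}]
Each $s_a$ is a transposition or the identity. They generate $\Sym(m)$ with diameter at most $m^2$, since the leaves of a spanning tree can be filled one at a time. Draw $a$ uniformly from $\{1,\dots,p\}$, and draw a word $w$ of length $O(pm^5\log m)$ as in (F1) with $\eta=1/2$. With probability at least $1/(2pm^2)$, $s_a$ is a transposition $(i\,j)$ and $w$ is an $m$-cycle sending $i$ to $j$.

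In that event, $t_r=s_a^{w^r}$, $r=0,\dots,m-2$, are the consecutive edges of a virtual path through all agents. Let $s$ and $t$ be the products of the $t_r$ with $r$ even and odd, respectively. The transpositions in each product are disjoint, so as matrices
\[
s(\alpha)=\prod_{r\text{ even}}t_r(\alpha),\qquad t(\alpha)=\prod_{r\text{ odd}}t_r(\alpha).
\]
Substituting these products in $R_m(s,t)$ gives a program of length $O(pm^8\log m)$. The group $\gen{s,t}$ is transitive and $(st)^m=1$, so the value is the averaging matrix by Lemma~\ref{lem:ring}.

The law of this random program depends only on $m$ and $p$, and there are at most $m^{2p}$ sequential schedules. By \eqref{eq:absorb} and a union bound, a concatenation of $O(p^2m^2\log m)$ independent copies averages all the connected ones with probability at least $1/2$. Passing from programs to blocks costs a factor $p$.
\end{proof}

\subsection{Arbitrary schedules: outline and tools}

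Now $\Gamma$ can be any transitive group generated by involutions. The zero-sum vectors of $\bC^m$ split into fewer than $m$ nontrivial irreducible $\Gamma$-invariant subspaces. Fix one of them, $V$. Let $G$ be the group induced by $\Gamma$ on $V$, and let $Z$ be its center, which consists of scalars. We seek a random program, drawn without looking at the schedule, that has a reasonable chance of vanishing on $V$.

A nontrivial normal subgroup of $G$ fixes no nonzero vector of $V$. We shall find a normal subgroup with a simple structure and average over its pieces. Cyclic pieces are handled by Lemma~\ref{lem:ring}, and the other pieces by Lemma~\ref{lem:component}.

Call a quantity \emph{moderate} if it is at most $2^{(\log m)^{O(1)}}$, and an event \emph{likely} if the reciprocal of its probability is moderate. A product of $(\log m)^{O(1)}$ quantities with a common moderate bound is moderate. Note that $\log|G|\le m^2$. We rely on four published facts.

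\smallskip\noindent\textbf{(F2)} A transitive group of degree $m$ has moderate diameter with respect to every generating set \cite[Corollary~1.2]{helfgott}.

\smallskip\noindent\textbf{(F3)} A primitive group of degree at most $m$ either has order $m^{O(\log m)}$, or has a normal subgroup $\Alt(\ell)^e$ of index $m^{O(\log m)}$, with $5\le\ell\le m$ and $e\le\log m$ \cite{maroti}.

\smallskip\noindent\textbf{(F4)} There are $q^{O(\log^2q)}$ groups of order at most $q$, up to isomorphism \cite{pyber}.

\smallskip\noindent\textbf{(F5)} A \emph{component} of a finite group is a perfect subnormal subgroup $K$ such that $S=K/Z(K)$ is simple. Distinct components commute, and a component centralizes every subnormal subgroup that does not contain it \cite[\S31]{aschbacher}. Moreover, $|Z(K)|\le|S|^{\log|S|}$ \cite{karpilovsky}. If $S=\Alt(\ell)$, $\ell\ge8$ and $Z(K)\ne1$, every faithful complex representation of $K$ has dimension at least $2^{\lfloor(\ell-2)/2\rfloor}$ \cite{schur}.

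\begin{lem}\label{lem:series}
There is a chain $Z=G_0\le\dots\le G_h=G$ of normal subgroups of $G$, with $h=O(\log^3m)$, in which each $G_j/G_{j-1}$ is abelian or a direct power of a nonabelian simple group $S$. Each such $S$ has order $m^{O(\log m)}$ or is $\Alt(\ell)$ with $\ell\le m$.
\end{lem}
\begin{proof}
Take a maximal chain of $\Gamma$-invariant partitions of the agents, from the finest to the coarsest. It has at most $\log m$ links. Let $\Gamma_i$ be the kernel of the action on the $i$-th partition. Then $\Gamma/\Gamma_{i-1}$ embeds in $P\wr\Sym(k)$, where $P$ is the primitive group induced on the subparts of a part by its stabilizer. The intersection with $P^k$ is $\Gamma_i/\Gamma_{i-1}$.

By (F3), a chief series of $P$ has $O(\log^2m)$ terms $N$. Intersect $\Gamma/\Gamma_{i-1}$ with the groups $N^k$. Each resulting factor embeds in a power of a chief factor of $P$. Its coordinate projections are normalized by $P$, so they are trivial or onto. The factor is therefore abelian or a subdirect product of copies of a nonabelian simple group, and such a product is a direct power. This gives a chain for $\Gamma$, whose image in $G/Z$ has the stated properties.
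\end{proof}

Call such a group $S$ \emph{large} if $S=\Alt(\ell)$ with $\ell>2\log m+10$, and \emph{small} otherwise. Small groups have moderate order. Let $\cC\subseteq S$ be the set of $3$-cycles if $S$ is large, and all of $S$ if it is small. The following observation is used twice.

\smallskip\noindent\textbf{(C)} If $1\ne u\in S$, every $c\in\cC$ is a product of at most $|S|$ conjugates of $u^{\pm1}$, and of $O(1)$ conjugates if $S$ is large.
\smallskip

The first claim follows from simplicity. For the second, take a $3$-cycle $c'$ that does not commute with $u$. Then $[u,c']$ is a nontrivial element of a copy of $\Alt(6)$, where the first claim applies.

\subsection{Averaging over a group of moderate order}

We first show that convex steps can reproduce a negative weight exactly. In $\bR[L]$, write $X\sim Y$ if $X=zY$ for an invertible central element $z$.

\begin{lem}[Negative weights]\label{lem:inverse}
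Let $L$ have order $q\ge2$, and let $\cR\subseteq L$ be a set of involutions closed under conjugation. For $s\in\cR$ and $0\le\tau\le q^2$, some program in $\cR$ of length $q^{O(\log q)}$ has value $\sim1-s\tanh\tau$.
\end{lem}
\begin{proof}
Give $\bR[L]$ the $\ell_1$ norm. Put $\Phi(x)=q^{-1}\sum_{g\in L}x^g$ and $t^\circ=t-\Phi(t)$. Let $\fg$ be the Lie algebra generated by the $t^\circ$, $t\in\cR$. It is invariant under conjugation by $L$, and $\Phi$ vanishes on it because $\Phi(xy)=\Phi(yx)$. Since $\Phi(t)$ is central,
\[
e^{\theta t^\circ}\sim1+t\tanh\theta .
\]
Call a product of factors $e^{\theta t^\circ}$ \emph{positive} if all $\theta\ge0$. It suffices to write $e^{-\tau s^\circ}$ as a positive product of $q^{O(\log q)}$ factors.

By the Baker--Campbell--Hausdorff formula there is a constant $\kappa\ge1$ such that, if $x_i\in\fg$ and $\sigma=\sum\|x_i\|\le1/\kappa$, then
\begin{equation}\label{eq:bch}
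\prod e^{x_i}=e^x,\qquad x\in\fg,\qquad\Big\|x-\sum x_i\Big\|\le\kappa\sigma^2 .
\end{equation}

\textbf{Step 1: approximate inverses.} Let $0\le\theta\le\delta:=1/(4\kappa q^2)$. Set $X_0=e^{\theta t^\circ}$ and $X_{i+1}=\prod_{g\in L}X_i^g$, with $g=1$ first. The conjugates of an element of $\fg$ sum to zero. Hence \eqref{eq:bch} gives $X_i=e^{x_i}$ with $x_i\in\fg$ and $\|x_{i+1}\|\le\kappa q^2\|x_i\|^2$, so that $\|x_i\|\le2^{-2^i}$. Deleting the first factor of $X_i$ shows that $e^{-\theta t^\circ}e^{x_i}$ is a positive product of fewer than $q^i$ factors.

\textbf{Step 2: a basis of $\fg$.} Let $h_t=e^{\theta_0t^\circ}$ with $\tanh\theta_0=1/2$, so that
\[
h_txh_t^{-1}=(2+t)x(2-t)/3 .
\]
This map has eigenvalues $3,1,1/3$ on the eigenspaces of $x\mapsto tx-xt$ with eigenvalues $2,0,-2$. The two maps therefore have the same invariant subspaces. Consider the span of the elements $Yt^\circ Y^{-1}$, where $Y$ is a product of at most $k$ of the $h_{t'}$. It lies in $\fg$ and stabilizes by $k=q$. It is then closed under brackets with every $t^\circ$, so it equals $\fg$.

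Choose a basis $v_j=Y_jt_j^\circ Y_j^{-1}$ of this form. The vectors $q3^qv_j$ have integer entries of size $2^{O(q)}$. Cramer's rule gives
\begin{equation}\label{eq:cramer}
\max_j|\theta_j|\le2^{O(q^2)}\Big\|\sum_j\theta_jv_j\Big\| .
\end{equation}

\textbf{Step 3: exact correction.} For $|\theta_j|\le r\le1$, consider
\[
e^{-\tau s^\circ}\prod_jY_j\,e^{(1+\theta_j)t_j^\circ}e^{-t_j^\circ}\,Y_j^{-1}=e^{-\tau s^\circ}\prod_je^{\theta_jv_j}.
\]
The left side is a product of exponentials whose coefficients have total absolute value $O(q^2)$. Its negative coefficients do not depend on $\theta$. Cut the negative factors into $O(q^4)$ pieces with coefficients of size at most $\delta$, and replace each piece by the positive product from Step 1. This inserts factors $e^x$ with $x\in\fg$ and $\|x\|\le\eta:=2^{-2^i}$.

Moving these factors to the right end conjugates each $x$ within $\fg$ and multiplies its norm by at most $2^{O(q^2)}$. By \eqref{eq:bch} and \eqref{eq:cramer}, there is $\Lambda=2^{O(q^2)}$ such that, for $r,\eta\le1/\Lambda$, the resulting positive product equals
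\[
e^{-\tau s^\circ}\exp\sum_j\big(\theta_j+\varepsilon_j(\theta)\big)v_j,\qquad|\varepsilon_j(\theta)|\le\Lambda(r^2+\eta),
\]
with $\varepsilon$ continuous. Take $r=1/(2\Lambda)$, and take $i=O(\log q)$ so that $\eta\le r^2$. Then $-\varepsilon$ maps the cube $\max|\theta_j|\le r$ into itself. At a Brouwer fixed point the product is $e^{-\tau s^\circ}$.
\end{proof}

\begin{lem}[Unknown group of bounded order]\label{lem:small}
For all $B,q\ge2$ there is a program in $B$ symbols, of length $(Bq)^{O(\log^2q)}$, whose value is $\Pi_L$ whenever the symbols are involutions generating a group $L$ of order at most $q$.
\end{lem}
\begin{proof}
Suppose first that $L$ and a generating list of at most $\log|L|$ involutions are known, and put $n=|L|$. Let $\cR$ consist of their conjugates. Each is obtained with a conjugating word of length less than $n$. Add the generators one at a time. Suppose that we have a program with value $\sim\Pi_H$, and let $s\notin H$ be the next generator.

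In the regular representation, $A=\Pi_Hs\Pi_H$ is a symmetric contraction on the range of $\Pi_H$. Its eigenvectors for the eigenvalue $1$ are the vectors fixed by $\gen{H,s}$. Letting $\lambda$ run over its other eigenvalues on that range,
\[
\prod_\lambda\Pi_H(s-\lambda)\Pi_H\sim\Pi_{\gen{H,s}} .
\]
If $\lambda\le0$, then $s-\lambda$ is a multiple of a step. If $\lambda>0$, write $s-\lambda=s(1-\lambda s)$. The integer symmetric matrix $n^2(1-A)$ has eigenvalues in $[0,2n^2]$, and the product of the nonzero ones is a positive integer. Thus $1-\lambda\ge2(2n^2)^{-n}$, so $\lambda\le\tanh n^2$ and Lemma~\ref{lem:inverse} applies.

Adding a generator changes the length from $k$ to at most $2nk+n^{O(\log n)}$. We end with a program of length $n^{O(\log n)}$ whose value is a multiple of $\Pi_L$. Its coefficients sum to one, so it equals $\Pi_L$.

In general, some sublist of at most $\log q$ symbols generates $L$. Concatenate the programs above over all such sublists, all groups of order at most $q$, and all their generating lists of involutions of the same size. The claim follows from (F4) and \eqref{eq:absorb}.
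\end{proof}

\subsection{Averaging over a component}

Large alternating groups are too big for Lemma~\ref{lem:small}. For them we first obtain a program of bounded rank and then lower its rank.

\begin{lem}[Lowering the rank]\label{lem:rank}
Let a finite group be generated by one conjugacy class $\cR$ of involutions, and let $W$ be a nontrivial irreducible unitary representation of dimension $d$. If a program in $\cR$ of length $k$ has positive rank on $W$, then some program in $\cR$ of length $2k+O(d^6)$ has smaller rank.
\end{lem}
\begin{proof}
Let $X$ be the value on $W$, and let $u$ be a unit vector in its range. By Schur's lemma, the mean of $\cR$ is a scalar, and taking traces shows that it is at most $1-2/d$. Fix $s\in\cR$ with $f:=\gen{su,u}\le1-2/d$.

Suppose that $f>0$. When $u$ is replaced by $e^{\theta t}u/\|e^{\theta t}u\|$, the derivative of $f$ at $\theta=0$ is
\[
\varphi(t)=2\,\mathrm{Re}\gen{(s-f)u,tu}.
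\]
This is linear in $t$ and vanishes on scalars, and $\varphi(s)=2(1-f^2)\ge4/d$. The convex hull of $\cR$ has dimension at most $d^2$, and its centroid $c$ is a scalar. By Minkowski's centroid theorem \cite{bonnesen}, the hull contains $c-(s-c)/d^2$. Hence some $t\in\cR$ has $\varphi(t)\le-4/d^3$.

The second derivative of $f$ is bounded by an absolute constant. A suitable $\theta>0$ of order $d^{-3}$ therefore lowers $f$ by $\Omega(d^{-6})$, and $e^{\theta t}$ is a multiple of a step. Repeating, we find an invertible program $Y$ of length $O(d^6)$ with $\gen{sYu,Yu}\le0$.

On the range of $YX$, the form $\gen{s(\alpha)v,v}$ is positive definite for $\alpha=0$ but not for $\alpha=1$. It is thus degenerate for some $\alpha\in(0,1]$, and then $(YX)^*s(\alpha)YX$ has smaller rank than $X$. The adjoint is the value of the reversed program.
\end{proof}

A \emph{marked component of type $S$} is a component $K$ of $G$, together with an identification $K/Z(K)=S$ and elements $y_c\in K$ that map to $c$, for $c\in\cC$. For an involution $s\in G$, the group $L=\gen{s^K}$ is normal in $\gen{K,s}$. By (F5),
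\begin{equation}\label{eq:L}
L=E\gen s,\qquad E=\begin{cases}1&\text{if $s$ centralizes $K$,}\\KK^s&\text{otherwise.}\end{cases}
\end{equation}

\begin{lem}\label{lem:component}
For each type $S$ there is a program of moderate length in the symbols $s$ and $y_c$, depending only on $S$ and $m$, whose value on $V$ is $\Pi_L=\Pi_E\,s(\frac12)$ for every involution $s\in G$ and every marked component of type $S$.
\end{lem}
\begin{proof}
If $S$ is small, $|L|$ is moderate by (F5). We claim that $L_0=\gen{s^{y_c}:c\in S}$ equals $L$. This is clear if $E=1$. Otherwise $L_0Z(E)=L$, so $E=(L_0\cap E)Z(E)$, and $E\le L_0$ because $E$ is perfect. Lemma~\ref{lem:small} now applies.

If $S=\Alt(\ell)$ is large, then $K=S$ by (F5). There are three cases: $s$ centralizes $K$; or $K^s\ne K$; or $s$ acts on $K$ as an involution $\sigma\ne1$ of $\Sym(\ell)$. The first needs only $s(\frac12)$. All programs below consist of steps of $\gen{K,s}$-conjugates of $s$, which lie in $L$. By \eqref{eq:absorb}, we may treat the cases separately and concatenate.

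\textbf{Step 1: known action.} Assume that $K^s\ne K$, or that $\sigma=\sigma_j:=(1\,2)\cdots(2j-1\;2j)$ for a given $j$. Then $L$ is an image of the known group $\Alt(\ell)\wr\gen s$ or $\Alt(\ell)\rtimes\gen s$, and we work in that group. In the wreath case put $\sigma=(1\,2)$.

Call $F\subseteq\{1,\dots,\ell\}$ admissible if it is $\sigma$-invariant, contains $1$ and $2$, and has at least five points. Then $L_F=\Alt(F)\Alt(F)^s\gen s$ is generated by its conjugacy class $\cR_F=s^{\Alt(F)}$. We construct recursively a program in $\cR_F$ whose value is $\Pi_{L_F}$ in every unitary representation of dimension at most $m$.

For $|F|\le20$, use Lemma~\ref{lem:small}. Otherwise write $F=F_1\cup F_2$, with $F_i$ admissible, $F_1\cap F_2=\{1,2\}$ and $|F_i|\le|F|/2+2$. Put $J=\Alt(F_1)\times\Alt(F\setminus F_1)$ and $H=JJ^s$. By \eqref{eq:absorb},
\[
X:=\Pi_{L_{F_1}}\Pi_{L_{F_2}}=\Pi_{L_{F_1}}\Pi_H\Pi_{L_{F_2}} .
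\]
The rank of $X$ on an irreducible representation $W$ of $L_F$ is therefore at most the multiplicity of $W$ in $\bC[L_F/H]$.

The module $\bC[\Sym(F)/J]$ is a sum of four modules induced from linear characters of $\Sym(F_1)\times\Sym(F\setminus F_1)$. By Pieri's rule, each is multiplicity free with at most $\ell$ constituents. Restrict to $\Alt(F)$, take the outer tensor square in the wreath case, and induce to $L_F$. Both the restriction and the induction have index two. It follows that $\bC[L_F/H]$ has $O(\ell^2)$ constituents, each of multiplicity $O(1)$.

For each nontrivial constituent of dimension at most $m$, apply Lemma~\ref{lem:rank} $O(1)$ times, starting from $X$, to get a program that vanishes on it. The concatenation of these programs and $X$ is as required. If the programs for $F_1,F_2$ have length at most $k$, its length is $O(\ell^2(k+m^6))$. The recursion has depth $O(\log\ell)$, and each element of $\Alt(\ell)$ is a product of at most $\ell$ three-cycles. The final length is $m^{O(\log m)}$.

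\textbf{Step 2: unknown action.} There are too many involutions $\sigma$ to try them all. We construct instead one word $y$ in the elements $c$ and $c^s$, $c\in\cC$, whose value conjugates every $\sigma$ to the appropriate $\sigma_j$. It then suffices to run Step 1 for every $j$, with $s^y$ in place of $s$.

Say that a Boolean function $\beta(\sigma)$ has \emph{cost} $k$ if, for each $c\in\cC$, some word of length at most $k$ equals $c$ when $\beta=1$ and equals $1$ when $\beta=0$. Negation adds one to the cost: multiply the word for $c^{-1}$ by $c$. Conjunction multiplies the larger cost by at most four, since every $3$-cycle is a commutator of two $3$-cycles.

For $c_1,c_2\in\cC$, the test $c_1^\sigma=c_2$ has cost $\ell^{O(1)}$. To see this, consider the words $c_1^sc^{-1}$, $c\in\cC\setminus\{c_2\}$. If the test fails, one of them equals $1$. If it holds, all have known nontrivial values. Combine them along a balanced binary tree by $(u,v)\mapsto[u,v^g]$, choosing each constant $g$ so that the known value stays nontrivial. This is possible because $S$ is simple. Then apply (C).

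Define $y(\sigma)$ by renumbering the transpositions of $\sigma$ in order of their smaller points, followed by the fixed points in increasing order, and correcting the parity with $(1\,2)$. Then $\sigma^{y(\sigma)}=\sigma_j$. The tests above determine $\sigma$: the image of $i$ is the common point of the images of two $3$-cycles meeting only in $i$. By counting and following cycles, $y(\sigma)$ and a factorization of it into at most $\ell$ three-cycles can be computed from the tests in space $O(\log\ell)$.

Hence each statement ``the $i$-th factor is $c$'' has a Boolean circuit of fan-in two and depth $O(\log^2\ell)$ in the tests \cite{borodin}, and so has cost $\ell^{O(\log\ell)}$. Take for it the word with values $c$ and $1$. The product of these words over all $c$ and $i$, in order of $i$, is the required $y$.
\end{proof}

\subsection{Finding a normal subgroup}

A \emph{blind procedure} builds random words in $s_1,\dots,s_p$ and in further symbols $g_1,g_2,\dots$, which stand for independent uniform elements of $\Gamma$. It depends only on $m$ and $p$, and never sees the value of a word. It can \emph{guess} by choosing uniformly from a list. Values are taken in $G$. We need two observations on a group $H$ with $\log|H|\le m^2$, an element $x\in H$, and $M=\gen{x^H}$.

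\smallskip\noindent\textbf{(E)} If $M_0$ is a proper subgroup of $M$ and $g$ is uniform in $H$, then $x^g\notin M_0$ with probability at least $m^{-2}$.
\smallskip

Indeed, $M$ is generated by at most $m^2$ conjugates $x_i$ of $x$. For every $g$, some $x_i^g$ lies outside $M_0$, and each $x_i^g$ has the law of $x^g$.

\smallskip\noindent\textbf{(U)} If $M$ is a direct power of a small or large $S$, then a lazy product of moderately many random conjugates of $x^{\pm1}$ can replace a uniform element of $M$, in the sense of (F1), for any moderate number of samples.
\smallskip

Each simple factor of $M$ contains a nontrivial commutator $[x^g,t]$, which is a product of two conjugates of $x^{\pm1}$. By (C), a symmetric list of moderately many conjugates of $x^{\pm1}$ generates $M$ with moderate diameter. Our walk is the mean of the $H$-conjugates of the walk on this list. Its spectral gap is therefore at least the one given by (F1).

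\begin{lem}[Descent]\label{lem:descent}
Let $\dim V>1$. There is a blind procedure, using words of moderate length, that with probability at least $p^{-1}2^{-(\log m)^{O(1)}}$ announces and delivers one of the following:
\begin{itemize}
\item[(A)] an element $x\notin Z$ such that $M=\gen{x^G}$ satisfies $[M,M]\le Z$;
\item[(B)] a type $S$ and the elements $y_c$ of a marked component of that type.
\end{itemize}
\end{lem}
\begin{proof}
Guess $a$ with $s_a\notin Z$, and start with $x=s_a$. We describe a stage that receives $x\in G_j\setminus G_{j-1}$, $j\ge1$, and either stops with (A) or (B), or returns an element of $G_{j-1}\setminus Z$. The stage guesses which of the cases below occurs, and the group $S$. By (F4) there are moderately many options. Its success will be likely, and it will multiply word lengths by a moderate factor. This proves the lemma, since there are $O(\log^3m)$ stages by Lemma~\ref{lem:series}.

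Put $M=\gen{x^G}$. If $[M,M]\le Z$, stop with (A). Otherwise $\{y\in M:[x,y]\in Z\}$ is a proper subgroup of $M$. If $G_j/G_{j-1}$ is abelian, return $[x,x^g]$ with $g$ uniform. It lies in $G_{j-1}$, and by (E) it is likely to lie outside $Z$.

In the remaining case, the image $\bar M$ of $M$ in $G_j/G_{j-1}$ is $S^k$, with $1\le k\le m^2$. By (U) we may sample elements of $M$ whose images are uniform in $\bar M$. If $S=\Alt(\ell)$ is large, let $\ell'$ be the odd number among $\ell$ and $\ell-1$.

\textbf{Step 1: isolating one factor.} We define words $w_i$ in independent uniform elements of $S$, and put $\pi_i=\Pr(w_i\ne1)$. Let $w_0=u$ if $S$ is small, and $w_0=u^{\ell'}$ if it is large. In the large case, $u$ is an $\ell'$-cycle with probability at least $1/\ell$, and the point $1$ lies in a $2$-cycle with probability $1/\ell$. So in both cases $\pi_0\ge1/m$, and $1/(1-\pi_0)$ is moderate.

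Let $w_{i+1}=[w_i,(w_i')^v]$, where $w_i'$ is an independent copy of $w_i$ and $v$ is a new variable. By (E) in $S$,
\[
m^{-2}\pi_i^2\le\pi_{i+1}\le\pi_i^2 .
\]
At the first $i$ with $\pi_i\le m^{-2}$ we have $\pi_i\ge m^{-6}$. Also $2^i$ is moderate, and hence so is the length of $w_i$. Evaluate $w_i$ on samples from $M$. The $k$ coordinates of its image are independent. With probability at least $m^{-6}/4$, the first is the only nontrivial one. Applying (U) to this element, with $H=\bar M$, we may sample elements of $M$ whose images are uniform in the first factor $S_1$.

\textbf{Step 2: naming its elements.} We obtain words $\tilde c\in M$ with image $c\in S_1$, for all $c\in\cC$. If $S$ is small, it is likely that at most $\log|S|$ samples map to a prescribed generating list. Every $c$ is a word of length less than $|S|$ in that list.

If $S$ is large, it is likely that one sample maps to an $\ell'$-cycle. Identify $S_1$ with $\Alt(\ell)$ so that this cycle is $(\ell-\ell'+1\;\dots\;\ell)$. Fix $r\in[\ell-6,\ell-3]$ coprime to $6$. With probability at least $1/(9\ell)$, a second sample maps to a product of a $3$-cycle and a disjoint $r$-cycle. Its $r$-th power then maps to a uniform $3$-cycle, which is likely to be $(1\,2\,3)$. These two elements generate $\Alt(\ell)$. By transitivity on triples, every $3$-cycle is a word of length $O(\ell^3)$ in them.

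\textbf{Step 3: descending or stopping.} The group $M$ acts on $S_1$ by conjugation and preserves $\cC$. Consider the subgroup
\[
M_0=\{y\in M:\ \tilde c^{\,y}\in\widetilde{c^y}Z\ \text{ for all }c\in\cC\}.
\]
If $M_0\ne M$, then $y=x^g$ is likely to lie outside $M_0$, by (E). Guess an element $c$ that violates the condition, and guess $c'=c^y$. Return $\tilde c^{\,y}(\widetilde{c'})^{-1}$, which lies in $G_{j-1}\setminus Z$.

If $M_0=M$, then $K_0=\gen{Z,\tilde c:c\in\cC}$ is normal in $MZ$, and so is subnormal in $G$. Put $Y=K_0\cap G_{j-1}$, so that $K_0/Y=S$. Since $Y$ acts trivially on $S_1$, we have $[K_0,Y]\le Z$. For $y\in Y$, the map $v\mapsto[v,y]$ is then a homomorphism from $K_0$ to $Z$. Hence the derived group $K_0'$ centralizes $Y$ and is a central extension of $S$. Its derived group $K=K_0''$ is a perfect central extension of $S$, and thus a component of $G$.

Each $c\in\cC$ is a product of moderately many elements $[[c_1,c_2],[c_3,c_4]]$ with $c_i\in\cC$; one suffices if $S$ is large. The same expression in the $\tilde c_i$ gives $y_c\in K$. Stop with (B).
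\end{proof}

\subsection{Arbitrary schedules: the construction}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
If $\dim V=1$, some $s_a$ equals $-1$ on $V$, and $\prod_as_a(\frac12)$ vanishes there. We include this program once. Assume from now on that $\dim V>1$.

\textbf{Step 1: a vanishing product.} Let $N$ be a normal subgroup of $G$ not contained in $Z$. For each $a$, let $N_a$ be a normal subgroup of $N$ containing $[N,s_a]$, and put $Q_a=\Pi_{N_a}s_a(\frac12)$. We claim that
\begin{equation}\label{eq:zero}
Q_1Q_2\cdots Q_p=0\quad\text{on }V.
\end{equation}
Modulo $N_a$, the element $s_a$ commutes with $N$. So $Q_a$ commutes with $N$, and hence with every $\Pi_{N_b}$. Since $\Pi_{N_b}Q_b=Q_b$, the range of the product is fixed by all $N_b$. It is therefore fixed by the group generated by all $[N,s_b]$. This group is normalized by every $s_a$, because $y^{s_a}=y[y,s_a]$. It is nontrivial because $N\not\le Z$. Its fixed space is a proper $G$-invariant subspace of $V$, which proves \eqref{eq:zero}.

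\textbf{Step 2: a random program for $V$.} Run the procedure of Lemma~\ref{lem:descent}, suppose that it succeeds, and put $B=2m^4$.

In case (B), let $N$ be the product of the conjugates of $K$. There are at most $\log|G|\le m^2$ of them. With probability at least $1/2$, they all occur among $B$ random conjugates $K^g$, which are marked by the $y_c^g$. For each $a$, concatenate the programs of Lemma~\ref{lem:component} for $s_a$ and these conjugates. The groups $E$ in \eqref{eq:L} are normal in $N$ and normalized by $s_a$. The value is therefore $\Pi_{N_a}s_a(\frac12)$, where $N_a$ is the product of the conjugates of $K$ not centralized by $s_a$. As $N_a\ge[N,s_a]$, \eqref{eq:zero} applies.

In case (A), let $y\in M$ and $u=[y,s_a]=s_a^ys_a$. By Lemma~\ref{lem:ring},
\begin{equation}\label{eq:dihedral}
R(s_a,s_a^y)=\Pi_{\gen u}s_a(\tfrac12)=s_a(\tfrac12)\Pi_{\gen u}.
\end{equation}
Guess which of the following two alternatives holds.

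Suppose that $[M,s_a]\le Z(M)$ for all $a$. Then $y\mapsto[y,s_a]$ is a homomorphism from $M$ to $Z(M)$. By (E), the expected number of random conjugates of $x$ needed to generate $M$ is at most $m^4$. So $B$ of them, $y_1,\dots,y_B$, generate $M$ with probability at least $1/2$. In that event \eqref{eq:dihedral} gives
\[
\prod_{i=1}^BR(s_a,s_a^{y_i})=\Pi_{[M,s_a]}\,s_a(\tfrac12)
\]
for every $a$, and \eqref{eq:zero} applies with $N=M$.

Otherwise, guess $a$ such that the subgroup $\{y\in M:[y,s_a]\in Z(M)\}$ is proper. Let $y,v$ be independent random conjugates of $x$, and let $u=[y,s_a]$. By two applications of (E), $[u,v]\ne1$ with probability at least $m^{-4}$. This commutator is a scalar, so $v$ maps the fixed space of $u$ into another eigenspace of $u$. Hence $\Pi_{\gen u}v\Pi_{\gen u}=0$, and by \eqref{eq:dihedral},
\[
R(s_a,s_a^y)\,v\,R(s_a,s_a^y)=0 .
\]

\textbf{Step 3: one block for all schedules.} Replace the symbols $g_i$ by random words in $s_1,\dots,s_p$, using (F1) and (F2). We obtain a random program whose law depends only on $m$ and $p$. For some $b=p^{O(1)}2^{(\log m)^{O(1)}}$, it has length at most $b$ and vanishes on any given $V$ of dimension greater than one with probability at least $1/b$.

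There are at most $m^{mp}$ schedules, and for each we fix a decomposition into fewer than $m$ subspaces $V$. These subspaces are invariant, so a concatenation vanishes on $V$ as soon as one of its parts does. By a union bound, some concatenation of $O(b\,mp\log m)$ samples, together with $\prod_as_a(\frac12)$, vanishes on every $V$ of every connected schedule. Programs fix the constant vectors, so its value is always the averaging matrix.
\end{proof}

\begin{rem}[Speed of convergence]
A sequence that is exact at round $T$ on all two-colored even rings with at most $m$ agents must have $T=\Omega(m^2)$. To see this, run it on the two-colored infinite line. Then $x_0(T)=\sum_{|j|\le T}c_jx_j(0)$ with $\sum c_j=1$. If $\zeta$ is a root of unity of order $n$, with $2\le n\le m/2$, the data $x_j(0)=\zeta^j$ describe a ring of $2n$ agents with mean zero. So $\sum c_j\zeta^j=0$. There are $\Omega(m^2)$ such roots, and at most $2T$ can satisfy this equation. By comparison, $m/2$ rounds suffice for an even ring of known size $m$ \cite{falsone}.
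\end{rem}

\begin{rem}[Weights above one half]
Such weights cannot be avoided. On a path of three agents, steps with $\alpha_k\le1/2$ preserve the conditions $x_1\le x_2\le x_3$ and $x_1<x_3$, so consensus is never reached from such a state.
\end{rem}

\begin{rem}[Link failures]
A schedule of period $p$ also has period $jp$ for every $j$. Blocks that average it therefore occur arbitrarily late in the sequence. The exact average is thus still reached if the schedule changes finitely many times, for example through permanent link failures, provided that the final schedule is periodic and connected.
\end{rem}

\begin{rem}[Computing the weights]
The block of Proposition~\ref{prop:seq} can be sampled in polynomial time, and repetition makes the failure probability exponentially small. A block of given length for Proposition~\ref{prop:gen} solves a finite system of polynomial equations and inequalities with integer coefficients. By quantifier elimination over the reals, its weights can be taken algebraic and computed off-line. We make no efficiency claim for this computation.
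\end{rem}

\section{Conclusions}\label{sec:conclusions}

Periodic gossip with one stored value per agent and one common convex weight per round can reach the exact average on every connected network, with weights fixed in advance. For period $p$, the time is polynomial in $m$ and $p$ for sequential schedules, and polynomial in $p$ and quasi-polynomial in $m$ in general. We do not know whether a polynomial bound holds for all schedules. Our method would need, among other things, a polynomial diameter bound for transitive groups. It would also be useful to find simple explicit weights, and to narrow the gap between our bounds and the quadratic lower bound.

\end{document}
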